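# Exact and Nearly Optimal Gittins Procedures for Bandits with Delayed Responses

Claude

*Autonomous unpublished manuscript*

## Summary

Eick (1985) asserted that an arm with the largest dynamic allocation index is optimal in a delayed response bandit whose information banks are empty. The assertion is shown to be false for every discount factor, even for beta priors. It is replaced by a theorem covering all priors with finite life expectancy, all banks and all discount factors. An index procedure comes within an explicit constant, independent of the discount factor, of the value of the trial with immediate responses. The constant is asymptotically attained. With empty banks it vanishes on a class of priors that is maximal for Eick's assertion. Eick's conjecture that indices exist in every state is also disproved.

## 1. Introduction and Summary

### 1.1. The Multi-armed Bandit with Delayed Responses

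Consider a clinical trial in which one patient arrives at each of the times $0,1,2,\dots$ and is given one of $k$ treatments, or arms. The aim is to obtain long lifetimes. When a treatment must be chosen, earlier patients who are still alive contribute only censored observations.

With immediate responses the problem is solved by the index theorem of Gittins and Jones (1974). The delayed model is due to Eick (1985, 1988a, 1988b); my references to his theorems are to the 1985 report. He showed that dynamic allocation indices exist when the discount factor is below $1/2$, and also when no treated patient is alive. His main theorem states that in the latter case the largest index identifies the optimal arm. He conjectured that indices exist, and are optimal, in all states.

Much of the later work concerns other delay mechanisms. Caro and Yoo (2010) study the existence of indices for independent delays that preserve the order of the responses. Guha, Munagala and Pál (2010) give constant-factor approximations for finite-horizon Bayesian bandits with fixed delays. Lancewicki et al. (2021) and Schlisselberg et al. (2024) allow the delay to depend on the reward, and prove regret bounds rather than comparisons with the Bayes value.

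The work closest to my positive result is that of Joulani, György and Szepesvári (2013, Theorem 6). They feed queued responses to a strategy designed for immediate responses. The extra number of patients on an arm is then bounded by the largest number of responses ever outstanding on it. They assume that delays are independent of responses, and for geometric delays their bound grows with the horizon. I use their queueing idea, but here the delay is the response and the bound does not grow.

The model is as follows. Given $\theta_i\in[0,1)$, a patient on arm $i$ survives each period independently with probability $\theta_i$. A survival is a *success* and a death is a *failure*. The outcomes of a period are known before the next patient is treated. The lifetime $X$, the number of periods survived, has mass function $(1-\theta_i)\theta_i^x$ and mean $m_i=m(\theta_i)$, where
$$m(\theta)=\theta/(1-\theta).$$
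The $\theta_i$ are independent with priors $\mu_i$, and $Em_i<\infty$. Write $(s,f)\mu$ for the distribution proportional to $\theta^s(1-\theta)^f\,d\mu$, with the convention $(s,f)\delta_0=\delta_0$.

The living patients on an arm form its *information bank*, whose initial size is $p_i$. At time $t$, before the new patient is treated, let $N_i(t)$, $S_i(t)$ and $F_i(t)$ count the selections, successes and failures on arm $i$. Let $P_i(t)$ be its bank size.

Fix a discount factor $0<\alpha<1$. A strategy $\tau$ that selects arm $i_t$ at time $t$ has worth $W(\tau)=E\sum_{t\ge0}\alpha^t m_{i_t}$. It suffices to consider nonrandomized strategies. With $d_i=\max_jm_j-m_i$, summation by parts gives
$$W(\tau)=\frac{E\max_jm_j}{1-\alpha}-(1-\alpha)\sum_{t\ge1}\alpha^{t-1}\sum_{i}E[d_iN_i(t)].\tag{1.1}$$
The value $V$ is the supremum of $W$, and $V^{(i)}$ is the supremum over strategies beginning with arm $i$. Arm $i$ is optimal if $V^{(i)}=V$.

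Let $V^0$ be the value when each lifetime is revealed on treatment and the remaining lifetimes in the initial banks are revealed at the start. Clearly $V\le V^0$.

### 1.2. Summary of Results

Let $V(\mu,p;\kappa)$ be the value when an arm in state $(\mu,p)$ competes with an arm of known mean $\kappa\ge0$. Let $\Lambda(\mu)$ be the $\kappa$ at which both arms are optimal when $p=0$. Eick's Theorem 3.1 makes two claims for $p_1=\dots=p_k=0$:
$$\text{arm } i \text{ is optimal}\iff\Lambda(\mu_i)=\max_j\Lambda(\mu_j),\tag{1.2}$$
$$V=\frac1{1-\alpha}\int_0^\infty\Big\{1-\prod_i\Psi_i(\kappa)\Big\}d\kappa,\qquad \Psi_i(\kappa)=(1-\alpha)\frac{\partial}{\partial\kappa}V(\mu_i,0;\kappa).\tag{1.3}$$

Section 2 treats one unknown arm. Theorem 2.3 shows that the index can fail to exist for every positive bank size. With one living patient this happens for every $\alpha\ge .92$.

The main result is Theorem 3.1 below. It uses a different index, which always exists, and bounds the loss of the resulting procedure uniformly in $\alpha$.

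Theorem 3.4 deduces (1.2), (1.3) and optimality at all later stages when $\theta(1-\theta)$ is nondecreasing on the support of each prior. It also shows that both claims fail in every larger class of priors that is closed under updating. For priors on $[0,b]$, the exact condition for (1.2) is $b\le1/2$. Section 4 shows that the bound of Theorem 3.1 is asymptotically attained.

## 2. The Two-armed Bandit

In this section arm 1 is in state $(\mu,p)$ and arm 2 has known mean $\kappa$. Let $a_t$ indicate the use of arm 1 at time $t$. Then
$$W(\tau)-\frac{\kappa}{1-\alpha}=E\sum_t\alpha^ta_t(m-\kappa).\tag{2.1}$$
Let $U$, $U^{(1)}$ and $U^{(2)}$ be the suprema of (2.1) corresponding to $V$, $V^{(1)}$ and $V^{(2)}$, and put $\Delta=U^{(1)}-U^{(2)}$. This function is continuous in $\kappa$, equals $Em$ at $\kappa=0$, and is negative for large $\kappa$. The dynamic allocation index *exists* if $\Delta$ has exactly one zero.

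### 2.1. Three Indices

Suppose $p=0$. For strategies with $a_0=1$, consider the ratio
$$E\sum_t\alpha^ta_tm\Big/E\sum_t\alpha^ta_t .$$
Using arm 2 leaves the state unchanged, so $U^{(2)}=\alpha\max(U^{(1)},0)$ and $\Delta$ has the sign of $U^{(1)}$. It follows that $\Lambda(\mu)$ is the supremum of the ratio, and that $\Delta$ has the sign of $\Lambda(\mu)-\kappa$.

The same supremum with immediate responses is the classical Gittins index $\Gamma(\mu)$. Let $L(\mu)$ be the supremum with delayed responses over *stopping strategies*, for which $a_t=1\{t<\sigma\}$ with $1\le\sigma\le\infty$ a stopping time. Then
$$Em\le L(\mu)\le\Lambda(\mu)\le\Gamma(\mu)\le Em/(1-\alpha).\tag{2.2}$$

The first lemma is of a standard kind; compare Berry and Fristedt (1985, Chapter 4).

**Lemma 2.1.** If $d\mu'/d\mu$ is nondecreasing on the support of $\mu$, then $\Gamma(\mu')\ge\Gamma(\mu)$.

*Proof.* Denote this relation by $\mu\le\mu'$. Put $u_0=0$ and
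$$v_n(\mu)=E[m-\kappa+\alpha u_n((X,1)\mu)\mid\mu],\qquad u_{n+1}=\max(0,v_n).$$
If $\mu\le\mu'$, then $m$ and $X$ are stochastically larger under $\mu'$. Also $(x,1)\mu\le(x,1)\mu'$ and $(x,1)\mu\le(x+1,1)\mu$. By induction, $u_n$ and $v_n$ are nondecreasing in this order. This recursion is value iteration for the classical stopping problem, so $\lim v_n(\mu)$ has the sign of $\Gamma(\mu)-\kappa$. □

Let $\theta^\circ(\mu)$ be the largest maximizer of $\theta(1-\theta)$ on the support of $\mu$. The next lemma gives a condition under which it pays to pause and later return to an arm.

**Lemma 2.2.** If $\Lambda(\mu)>m(\theta^\circ(\mu))$, then $L(\mu)<\Lambda(\mu)$.

*Proof.* Suppose $L=\Lambda=\lambda$. There are finitely many histories at each time, so by compactness some stopping strategy attains $L$. It maximizes (2.1) at $\kappa=\lambda$, and so cannot be improved after any history of positive probability.

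Let $\theta^+$ be the top of the support, with $m(1)=\infty$. The hypothesis excludes one-point priors, so $Em<m(\theta^+)$ and hence $\lambda<m(\theta^+)$.

Follow the history in which the first patient keeps surviving and each later patient dies at once. After $t\ge1$ consecutive selections the state is $((t,t-1)\mu,1)$.

Suppose the strategy stops at some time $t$ on this history. The first patient may survive $n$ further periods, and the mean of $m$ under $(t+n,t-1)\mu$ tends to $m(\theta^+)>\lambda$. For large $n$, one more use of arm 1 on that event is a strict improvement.

Suppose instead that it never stops on this history. Choose $\theta'$ with $m(\theta^\circ)<m(\theta')<\lambda$. The maximum of $\theta(1-\theta)$ over support points in $[\theta',1]$ is strictly below its value at $\theta^\circ$. The posterior density with respect to $\mu$ is proportional to $\theta\{\theta(1-\theta)\}^{t-1}$, and $Em<\infty$. Therefore
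$$\epsilon_t=E[m\,1\{\theta\ge\theta'\}\mid(t,t-1)\mu]\to0 .$$
Continuing from time $t$ contributes, conditionally and discounted to time $t$, at most $m(\theta')-\lambda+\epsilon_t/(1-\alpha)$. This is eventually negative, and stopping is then a strict improvement. Both cases are impossible. □

### 2.2. Dynamic Allocation with a Nonempty Bank

The following theorem says that improving the known arm can make the unknown arm preferable.

**Theorem 2.3.** For each $p\ge1$ there is $\alpha_p<1$ with the following property. If $\alpha_p\le\alpha<1$, there are a prior on three points of $(0,1)$ and numbers $0<\kappa_1<\kappa_2$ such that
$$\Delta(\kappa_1)<0<\Delta(\kappa_2).$$
Thus $\Delta$ has at least three zeros and the index does not exist. One may take $\alpha_1=.92$.

*Proof.* I first choose two of the three points. For $n\ge p$ let $e(n)=(p+1)+\dots+n$, with $e(p)=0$. Define
$$h_n(\theta)=(1-\alpha\theta^n)\sum_{j\ge0}\alpha^j\theta^{e(n+j)},\qquad R_n(\theta)=\sum_{j\ge0}\alpha^j\theta^{e(n+j)-e(n)}.$$
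For $0<\theta<1$,
$$\frac{\alpha h_{n+1}}{h_n}=\frac{1-\alpha\theta^{n+1}}{1-\alpha\theta^n}\Big(1-\frac1{R_n}\Big),\tag{2.3}$$
and both factors strictly decrease in $n$.

When $\alpha=1$ and $n=p$, the right side tends to $(p+1)/p$ as $\theta\to1$. By continuity, for all $\alpha$ near 1 there is $y\in(0,1)$ with
$$\alpha h_{p+1}(y)>h_p(y).\tag{2.4}$$
For $p=1$,
$$h_1(y)-\alpha h_2(y)=1-\alpha y-(1-y)\sum_{n\ge2}\alpha^ny^{n(n+1)/2},$$
which decreases in $\alpha$. At $\alpha=.92$ and $y=.95$ it is negative if the sum exceeds $2.52$. The first ten terms exceed
$$.725,\ .572,\ .428,\ .305,\ .206,\ .132,\ .080,\ .046,\ .025,\ .013,$$
whose total is $2.532$. So (2.4) holds for $p=1$ and all $\alpha\ge.92$.

Since $h_p(0)=1$ and $h_{p+1}(0)=0$, there is $x\in(0,y)$ with $h_p(x)=h_{p+1}(x)$. By (2.3),
$$h:=h_p(x)=h_{p+1}(x)>h_{p+2}(x)>h_{p+3}(x)>\cdots.\tag{2.5}$$

The third point reduces the bandit to a deterministic problem. Let $\mu$ be supported on $\{x,y\}$, and fix $\kappa\ge m(y)$ and $b>0$. Use the prior
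$$(1-\varepsilon)\mu+\varepsilon\delta_\eta,\qquad m(\eta)=b/\varepsilon .$$
The *schedule* of a strategy is the sequence $(a_t)$ that it follows if nobody dies. Along it, the success count $\ell_t$ and the bank size $n_t$ satisfy
$$(\ell_0,n_0)=(0,p),\qquad n_{t+1}=n_t+a_t,\qquad \ell_{t+1}=\ell_t+n_{t+1}.$$
Put $\phi(\ell)=\int(\kappa-m)\theta^\ell d\mu$.

Given $\theta=\eta$, the probability of a death by time $t$ is at most $t(p+t)(1-\eta)$. Hence, as $\varepsilon\to0$, the contribution of $\eta$ to (2.1) tends to $b\sum\alpha^ta_t$, uniformly over strategies. Since $m\le\kappa$ on $\{x,y\}$, the other two points contribute at most $-(1-\varepsilon)\sum\alpha^ta_t\phi(\ell_t)$. Equality holds if arm 1 is abandoned at the first death. Thus $U^{(1)}$ and $U^{(2)}$ converge to the suprema of
$$\sum_t\alpha^ta_t\{b-\phi(\ell_t)\}\tag{2.6}$$
over schedules with $a_0=1$ and $a_0=0$ respectively.

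Always selecting arm 1 from $(\ell,n)$ gives
$$J(\ell,n)=\sum_{j\ge0}\alpha^j\{b-\phi(\ell-e(n)+e(n+j))\}.$$
Pausing once first changes this by $\alpha J(\ell+n,n)-J(\ell,n)=g(\ell,n)-b$, where
$$g(\ell,n)=\int(\kappa-m)\,\theta^{\ell-e(n)}h_n(\theta)\,d\mu .$$
By telescoping, (2.6) equals
$$J(0,p)+\sum_{t:\,a_t=0}\alpha^t\{g(\ell_t,n_t)-b\}.\tag{2.7}$$
Note that $\ell_t\ge e(n_t)$, with strict inequality after any pause.

Now take $z>0$ small and $r\in\{0,z\}$. Set
$$\mu=z\delta_x+(1-z)\delta_y,\quad \omega=z\{m(y)-m(x)\},\quad b=\omega(h-z^2),\quad \kappa=m(y)+\frac{r\omega}{1-z}.$$
Then
$$\frac{g(\ell,n)}{\omega}=\Big(1+\frac{rz}{1-z}\Big)x^{\ell-e(n)}h_n(x)+r\,y^{\ell-e(n)}h_n(y).$$
At $(0,p)$ and $(p+1,p+1)$ this gives $g>b$. At every other reachable state, (2.5) gives
$$x^{\ell-e(n)}h_n(x)\le\max\{xh,h_{p+2}(x)\}<h.$$
Since $h_n(y)\le1/(1-\alpha)$, we have $g<b$ at all these other states when $z$ is small.

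By (2.7), the best schedule with $a_0=0$ pauses only at time 0. The best schedule with $a_0=1$ pauses only at time 1. Therefore
$$\lim_{\varepsilon\to0}\Delta=\alpha\{g(p+1,p+1)-b\}-\{g(0,p)-b\}.$$
For $r=0$ this is $-\omega(1-\alpha)z^2<0$. For $r=z$ it is
$$\omega\big[z\{\alpha h_{p+1}(y)-h_p(y)\}+O(z^2)\big],$$
which is positive for small $z$ by (2.4). The prior does not depend on $r$. Fixing $z$ and then $\varepsilon$ small completes the proof. □

## 3. Gittins Procedures

I use two published results.

**(G)** Suppose responses are immediate, the arms are independent with finite prior means, and discounting is geometric. A strategy is optimal if and only if, with probability one, it always selects an arm whose posterior has the largest $\Gamma$. Formula (1.3) holds with $V^0$ in place of $V$ throughout. See Gittins and Jones (1974), Whittle (1980), and Berry and Fristedt (1985, Chapter 6).

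**(H)** Two bounded nondecreasing functions of finitely many independent real random variables have nonnegative covariance. This is the inequality of Harris (1960).

### 3.1. An Index Procedure for All States

Suppose first that the banks are empty. Form the *record* of arm $i$ by listing its successes and failures period by period, and within a period in order of the patients' arrival. Given $\theta_i$, the record is an initial segment of an infinite sequence of independent Bernoulli trials. These sequences may be drawn in advance and read as needed.

Let $T_{i,n}$ be the number of successes before the $n$th failure in sequence $i$, with $T_{i,0}=0$. Given $\theta_i$, the increments of $T_{i,n}$ are independent and distributed as lifetimes. This is a discrete form of the total time on test device of Epstein and Sobel (1953). Define
$$\gamma_i(n)=\min_{0\le l\le n}\Gamma\big((T_{i,l},l)\mu_i\big).$$
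Running minima of Gittins indices are familiar from Mandelbaum (1986) and Weber (1992).

The procedure $\tau^*$ selects at time $t$ the arm with the largest index $\gamma_i(F_i(t))$, breaking ties by the smallest label. This index depends only on the observations from arm $i$, and computing it requires only classical Gittins indices.

If $p_i>0$, give arm $i$ the index $+\infty$ while any of its $p_i$ original patients is alive. When the last of them dies, replace $\mu_i$ by its posterior given their remaining lifetimes. Disregard the patients assigned to arm $i$ in the meantime, and begin its record afresh.

Let $c(\mu)$ be the least positive integer $c$ for which $\theta^c(1-\theta)$ is nondecreasing on the support of $\mu$. Put $c(\mu)=\infty$ if there is none. In particular, if $m\le c$ almost surely, then $c(\mu)\le c$. Let $H_p=1+\frac12+\dots+\frac1p$, with $H_0=0$.

**Theorem 3.1.** For all priors with $Em_i<\infty$, all bank sizes and all $0<\alpha<1$,
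$$V^0-B\le W(\tau^*)\le V\le V^0,$$
where
$$B=\sum_{i=1}^kE\Big[d_i\Big(\min\{c(\mu_i)-1,\ m_i+1\}+H_{p_i}(m_i+1)\Big)\Big].\tag{3.1}$$

*Remark.* The constant $B$ does not involve $\alpha$, whereas $V$ is of order $1/(1-\alpha)$. It is always finite, because $d_i\le\sum_{j\ne i}m_j$ and this sum is independent of $m_i$.

The proof follows two lemmas. Each concerns a single arm whose bank is initially empty, and I drop its subscript. The first says that a large bank guarantees that the index will not fall at the next few deaths.

**Lemma 3.2.** Let $c=c(\mu)<\infty$. Under any strategy, if $P(u)\ge c$, then
$$\gamma(N(u)-c+1)=\gamma(F(u)).$$

*Proof.* Put $n=N(u)-c+1$, so that $n>F(u)$. Let $v<u$ be the last time before $u$ with $P(v)\le c-1$. The successes in a period are the patients alive at its end, so
$$S(u)-S(v)=\sum_{w=v+1}^uP(w)\ge c(u-v).$$
Also $n\le N(v)+(u-v)-c+1\le F(v)+u-v$. Hence, for $F(u)<l\le n$,
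$$T_l-T_{F(v)}\ge S(u)-S(v)\ge c\,(l-F(v)).$$
The density of $(T_l,l)\mu$ with respect to $(T_{F(v)},F(v))\mu$ is therefore proportional to a power of $\theta^c(1-\theta)$ times a nonnegative power of $\theta$. Lemma 2.1 gives
$$\Gamma((T_l,l)\mu)\ge\gamma(F(v))\ge\gamma(F(u)).$$
So none of these terms lowers the running minimum. □

The second lemma bounds the number of patients treated while a stopping decision is pending. It applies to every rule for which good results postpone stopping.

**Lemma 3.3.** Fix $\theta$ and use the arm at every time. Let $\nu$ be a bounded nonnegative integer random variable such that, for each $n$, $1\{\nu>n\}$ is a nondecreasing function of $T_1,\dots,T_n$. Let $\sigma=\min\{t:F(t)\ge\nu\}$. Then
$$E(\sigma-\nu)\le m(\theta)+1.$$

*Proof.* The cases $\theta=0$ and $\nu\equiv0$ are trivial, so assume $\theta>0$ and $\nu\ge1$. The time $\sigma$ is almost surely finite. The event $\{\sigma>t\}=\{\nu>F(t)\}$ is determined by the record at time $t$, and hence by the actual lifetimes $X_1,\dots,X_t$ of the first $t$ patients.

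Increasing one lifetime by one replaces a failure in the sequence by a success and inserts a failure further on. No $T_n$ decreases, so $\nu$ does not decrease. Moreover $F(t)$ does not increase. Thus $1\{\sigma>t\}$ and $P(t)=t-F(t)$ are both nondecreasing in $X_1,\dots,X_t$.

Given the past, $P(t+1)-P(t)$ has mean $\theta-(1-\theta)P(t)$. Also $EP(t)=m(\theta)(1-\theta^t)$. By (H),
$$E\big[(P(t+1)-P(t))1\{\sigma>t\}\big]\le\{\theta-(1-\theta)EP(t)\}\Pr(\sigma>t)\le\theta^{t+1}.$$
Summing over $t<n$ gives $EP(\sigma\wedge n)\le m(\theta)$. Fatou's lemma then gives $EP(\sigma)\le m(\theta)$.

The position of the $\nu$th failure is a stopping time for the Bernoulli sequence. When that failure is read, $\sigma$ patients have been treated and $\sigma-\nu$ of them have no recorded failure. Each of these either is already recorded as surviving the current period, or will be so recorded with probability $\theta$. Hence $EP(\sigma)\ge\theta E(\sigma-\nu)$. Since $m(\theta)/\theta=m(\theta)+1$, the result follows. □

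*Proof of Theorem 3.1.* Assume first that the banks are empty. On the same Bernoulli sequences, construct an immediate response bandit whose $n$th lifetime on arm $i$ is $T_{i,n}-T_{i,n-1}$. Let $\tau^0$, with selection counts $N_i^0(t)$, select the arm with the largest $\gamma_i(N_i^0(t))$, breaking ties by the smallest label.

The strategy $\tau^0$ leaves an arm only when that arm's $\gamma$ strictly falls. Every unselected arm therefore has its current $\Gamma$ equal to its $\gamma$, while the selected arm has $\Gamma\ge\gamma$. By (G), $W(\tau^0)=V^0$.

Order the pairs $(i,n)$, $n\ge0$, by decreasing $\gamma_i(n)$, breaking ties lexicographically. Let $\rho(i,n)\le\infty$ be the number of predecessors of $(i,n)$. Since $\tau^0$ works through the pairs in this order,
$$N_i^0(t)>n\iff\rho(i,n)<t.\tag{3.2}$$
If $\tau^*$ selects arm $i$ at time $u$, then $(i,F_i(u))$ precedes $(j,F_j(u))$ for every $j\ne i$. Consequently
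$$\rho(i,F_i(u))\le\sum_jF_j(u)\le u-P_i(u).\tag{3.3}$$
Fix $i$ and $t$, and put $\nu=N_i^0(t)$. By (3.2) and (3.3),
$$F_i(u)<\nu\quad\text{whenever }\tau^*\text{ selects } i \text{ at a time } u<t.\tag{3.4}$$

I first show that, when $c=c(\mu_i)$ is finite,
$$N_i(t)\le N_i^0(t)+c-1.\tag{3.5}$$
We may assume that arm $i$ is selected before time $t$. Let $u<t$ be the last such time, so that $N_i(t)=F_i(u)+P_i(u)+1$. If $P_i(u)<c$, then (3.5) follows from (3.4). Otherwise put $n=N_i(t)-c$. By Lemma 3.2, $\gamma_i(n)=\gamma_i(F_i(u))$. So (3.3) gives
$$\rho(i,n)=\rho(i,F_i(u))+P_i(u)-c+1\le u<t .$$
Thus $\nu>n$, which is (3.5).

Next I show that
$$E[N_i(t)-N_i^0(t)\mid\theta_1,\dots,\theta_k]\le m_i+1.\tag{3.6}$$
Condition also on the sequences of the other arms. The rank $\rho(i,n)$ is then a nonincreasing function of $\gamma_i(n)$. By (3.2) and Lemma 2.1, $\nu$ satisfies the hypothesis of Lemma 3.3. Let $\sigma$ be the time defined there, for uninterrupted use of arm $i$ on the same sequence. It suffices to prove $N_i(t)\le\sigma$.

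Let $s(\ell)$ count the successes among the first $\ell$ entries of sequence $i$. Let $\ell_j$ be the length of its record when $\tau^*$ selects arm $i$ for the $(j+1)$th time. Let $\ell'_j$ be the corresponding length under uninterrupted use. At that selection by $\tau^*$ the bank size is $j-\ell_j+s(\ell_j)$, and the coming period adds one more entry than this. Hence
$$\ell_{j+1}\ge s(\ell_j)+j+1,\qquad \ell'_{j+1}=s(\ell'_j)+j+1 .$$
Since $\ell_0=\ell_0'=0$ and $s$ is nondecreasing, $\ell_j\ge\ell'_j$. If the $(j+1)$th selection occurs before time $t$, then by (3.4) the first $\ell_j$ entries contain fewer than $\nu$ failures. So do the first $\ell'_j$, and therefore $\sigma>j$. This proves (3.6).

Applying (1.1) to $\tau^*$ and $\tau^0$, and using (3.5) and (3.6), proves the theorem for empty banks.

For general banks, condition also on the remaining lifetimes of the original patients, and define $\tau^0$ from the resulting posteriors. It again attains $V^0$, and updating does not increase $c(\mu_i)$. Once all original patients have died, $\tau^*$ runs the empty-bank procedure for these posteriors.

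Before then, $\tau^*$ uses arm $i$ at most $D_i$ times, where $D_i$ is the time at which the original bank of arm $i$ is exhausted. Comparison of a sum with an integral gives
$$E[D_i\mid\theta_i]=\sum_{t\ge0}\{1-(1-\theta_i^t)^{p_i}\}=\sum_{j=0}^{p_i-1}\sum_{t\ge0}\theta_i^t(1-\theta_i^t)^j\le\frac{1}{1-\theta_i}\sum_{j=0}^{p_i-1}\int_0^1(1-x)^jdx .$$
The right side is $H_{p_i}(m_i+1)$. Finally, $N_i(t)$ is at most $D_i$ plus the number of uses of arm $i$ in the first $t$ steps of the empty-bank procedure. Another application of (1.1) gives (3.1). □

### 3.2. When the Gittins Procedure Is Optimal

The constant $B$ vanishes when the banks are empty and every $c(\mu_i)=1$. The condition $c(\mu)=1$ means that $\theta+\theta'\le1$ for all distinct support points $\theta,\theta'$. The next theorem says that this class of priors is maximal for Eick's assertion among classes closed under updating.

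**Theorem 3.4.** Let $0<\alpha<1$ and let all banks be initially empty.

(a) If $c(\mu_i)=1$ for all $i$, then $\Lambda(\mu_i)=\Gamma(\mu_i)$, (1.2) and (1.3) hold, and $W(\tau^*)=V=V^0$. Moreover $\tau^*$ is a Gittins procedure at every stage. That is, the unselected arms have empty banks, and every zero of $\Delta$ for the selected arm is at least as large as their indices $\Lambda$.

(b) If $\Lambda(\mu_1)>m(\theta^\circ(\mu_1))$, there is a prior $\mu_2$ such that $\Lambda(\mu_2)<\Lambda(\mu_1)$, only arm 2 is optimal in the two-armed bandit, and (1.3) is false. The prior $\mu_2$ may be chosen to be beta, or to have $c(\mu_2)=1$.

(c) If $c(\mu)>1$, then $\mu_1=(s,0)\mu$ satisfies the hypothesis of (b) for all large $s$.

*Remark.* For beta priors $\theta^\circ=1/2$, so (b) applies to every beta prior with $Em>1$. Eick's proof appeals to the argument of Whittle (1980). That argument verifies the dynamic programming equation at all states. It cannot be confined to empty banks, because one selection can make a bank nonempty.

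*Proof of Theorem 3.4.* (a) Theorem 3.1 gives $W(\tau^*)=V=V^0$. A known arm also has $c=1$, so the delayed and immediate values of arm $i$ against any known arm agree. Hence $\Lambda(\mu_i)=\Gamma(\mu_i)$, and (1.3) follows from (G).

An optimal delayed strategy is now optimal with immediate responses, so its first arm has the largest index. Conversely, any arm with the largest index is selected first by $\tau^*$ after relabeling. This proves (1.2).

By (3.5), $N_i(t)\le N_i^0(t)$. Both sides sum to $t$, so $\tau^*$ and $\tau^0$ make the same selections. Lemma 3.2 gives $\gamma_i(F_i(t))=\gamma_i(N_i(t))$. If $P_i(t)>0$, the last use of arm $i$ therefore did not lower $\gamma_i$, and $\tau^0$ has not left that arm. So each unselected arm has an empty bank, and its current $\Lambda$, $\Gamma$ and $\gamma$ coincide.

Let $i$ be the selected arm and let $\kappa<\gamma_i(F_i(t))$. Arm $i$ has been idle only with an empty bank. Thus, in the bandit consisting of $(\mu_i,0)$ and a known arm $\kappa$, the optimal procedure $\tau^*$ produces the present record of arm $i$ with positive probability.

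If the known arm were optimal at that point, selecting it and continuing optimally would give a strategy of worth $V^0$. This is also a strategy for the immediate response bandit constructed above, since after $n$ selections a record never extends past its $n$th failure. It would select $\kappa$ while the other arm has $\Gamma\ge\gamma_i(N_i(t))>\kappa$, contrary to (G). So $\Delta>0$ for all $\kappa<\gamma_i(F_i(t))$, as required.

(b) By Lemma 2.2, choose $\lambda$ with $L(\mu_1)<\lambda<\Lambda(\mu_1)$. Put $\bar m=Em_1$ and $\xi=(1-\alpha)(\lambda-L(\mu_1))>0$. For any stopping time $\sigma\ge1$ of uninterrupted use of arm 1,
$$E[\alpha^\sigma(\lambda-m_1)]=\lambda-\bar m+(1-\alpha)E\sum_{t<\sigma}\alpha^t(m_1-\lambda)\le\lambda-\bar m-\xi .\tag{3.7}$$

Put $r=(1-\alpha)\lambda$, and take priors $\mu_2$ with $Em_2=r$ and $\varepsilon=E\theta_2\to0$. One choice is beta$(s,1+s/r)$ with $s\to0$. Another, which has $c=1$, is $(1-q)\delta_0+q\delta_\eta$ with $qm(\eta)=r$ and $q\to0$. By (2.2), $\Lambda(\mu_2)\le\lambda<\Lambda(\mu_1)$.

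For any strategy, let $\sigma$ be the time of its first use of arm 2. It is independent of $\theta_2$, so arm 2 contributes at most $\lambda E\alpha^\sigma$ to the worth. Arm 1 contributes at most $\bar m/(1-\alpha)-E[\alpha^\sigma m_1]$. With $K=\lambda+\alpha\bar m/(1-\alpha)$, (3.7) gives
$$V\le K,\qquad V^{(1)}\le K-\xi .$$

Now begin with arm 2. Keep it forever if the first patient survives one period, and otherwise use arm 1 forever. Since $E[\theta_2m_2]=r-\varepsilon$,
$$V^{(2)}\ge r+\frac{\alpha}{1-\alpha}\{r-\varepsilon+(1-\varepsilon)\bar m\}=K-\frac{\alpha\varepsilon(1+\bar m)}{1-\alpha}.$$
For small $\varepsilon$, only arm 2 is optimal.

To disprove (1.3), let $U_i(\kappa)$ be the function $U$ of Section 2 for $\mu_i$, so that $\Psi_i=1+(1-\alpha)U_i'$. We have $U_2(\kappa)\le(\lambda-\kappa)^+$, and the strategy just described shows that $U_2(\kappa)\to(\lambda-\kappa)^+$. By convexity, $\Psi_2\to\alpha$ on $(0,\lambda)$, while $\Psi_2=1$ beyond $\lambda$. The right side of (1.3) therefore tends to
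$$\lambda+\alpha\{U_1(0)-U_1(\lambda)\}+U_1(\lambda)=K+(1-\alpha)U_1(\lambda).$$
This exceeds $K$, because $\lambda<\Lambda(\mu_1)$.

(c) Let $\theta^+$ be the top of the support. If $\theta^\circ=\theta^+$, every other support point is at most $1-\theta^+$, and so $c(\mu)=1$. Hence $c(\mu)>1$ implies $\theta^\circ<\theta^+$. Passing to $(s,0)\mu$ leaves $\theta^\circ$ unchanged, while the mean of $m$ tends to $m(\theta^+)$ as $s\to\infty$. Now apply (2.2). □

No change in the definition of the index can rescue (1.2).

**Corollary 3.5.** For each $\alpha$, there is no real function of the prior whose maximizers are optimal in all two-armed bandits with empty banks.

*Proof.* Take $\mu_1,\mu_2$ from Theorem 3.4(b), and a known arm with $\Lambda(\mu_2)<\kappa<\Lambda(\mu_1)$. In the three pairings, the unique optimal choices are $\mu_1$ over $\kappa$, $\kappa$ over $\mu_2$, and $\mu_2$ over $\mu_1$. No real function induces a cycle. □

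The competitors in Theorem 3.4(b) put a little mass near $\theta=1$. The next result shows that this is unnecessary.

**Corollary 3.6.** For each $\alpha$, (1.2) holds for all empty-bank bandits with priors supported on $[0,b]$ if and only if $b\le1/2$.

*Proof.* Sufficiency follows from Theorem 3.4(a). For necessity let $1/2<b<1$, and give arm 2 the prior $\mu^q=(1-q)\delta_0+q\delta_b$. Put
$$w(q)=1+\frac{\alpha qb}{1-\alpha},\qquad \lambda(q)=\frac{q\,m(b)\,w(1)}{w(q)},\qquad q'=\frac{q(1-b)}{1-qb}.$$
The function $\lambda$ increases continuously from $0$ to $m(b)$, and $q'<q$ for $0<q<1$.

Call a use of arm 2 before any success on it an *attempt*. Let $\sigma_j\le\infty$ be the time of the $j$th attempt, and let $\mu^{q_j}$ be the posterior then. Thus $q_1=q$ and $q_{j+1}=q_j'$. A success reveals that $\theta_2=b$. If $m_1\le m(b)$ almost surely, it follows that
$$W(\tau)-\frac{Em_1}{1-\alpha}\le\sum_{j\ge1}w(q_j)\,E[\alpha^{\sigma_j}(\lambda(q_j)-m_1)],\tag{3.8}$$
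with equality when arm 2 is kept forever after a success. Taking $m_1\equiv\lambda(q)$ shows that $\Lambda(\mu^q)\le\lambda(q)$.

Fix $x\in(1/2,b)$. By continuity, choose $y\in(x,b)$ so close to $x$ that $m(x)\le\lambda(q)\le m(y)$ implies $\lambda(q')\le m(x)$. Let $\mu_1=(\delta_x+\delta_y)/2$. Then $\theta^\circ(\mu_1)=x$ and $Em_1>m(x)$. By Lemma 2.2, we may choose $q$ with
$$m(x)<L(\mu_1)<\lambda(q)<\Lambda(\mu_1)\le m(y).$$
The terms with $j\ge2$ in (3.8) are nonpositive. A single attempt at time 0 makes the left side equal to $w(q)(\lambda(q)-Em_1)$. By (3.7) with $\lambda=\lambda(q)$, every strategy beginning with arm 1 falls short of this by at least $w(q)\xi$. So only arm 2 is optimal, although its index is smaller. □

## 4. Computation of the Cost of Delay

The following proposition says that $B$ cannot be replaced by any smaller fixed multiple of itself in Theorem 3.1, whatever procedure is used.

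**Proposition 4.1.** There is a sequence of two-armed bandits with empty banks for which $(V^0-V)/B\to1$.

*Proof.* Let $M\to\infty$, and put
$$x=1-\frac1M,\qquad y=1-\frac1{2M},\qquad \kappa=\frac{3M}2-1,\qquad \alpha=1-M^{-4},\qquad n=M^{3/2}.$$
Let $\beta=\log(y/x)$ and $I=\log2-\beta(M-1)$. Then $M\beta\to1/2$ and $I\to\log2-1/2>0$. Put $A=In$.

Arm 2 has known mean $\kappa$. Arm 1 has $\theta=x$ with probability $\pi=1/(1+e^A)$, and $\theta=y$ otherwise. In either case the inferior arm costs $M/2$ per patient, so $B\le\pi M^2/2$. Also
$$W(\tau)=\frac{E\max(m,\kappa)}{1-\alpha}-\frac{\pi M}2R(\tau),\qquad R(\tau)=\sum_t\alpha^t\{{\Pr}_x(a_t=1)+e^A{\Pr}_y(a_t=0)\}.$$

With immediate responses, the log likelihood ratio of $x$ to $y$ has increments $\log2-\beta X$. These are at most $\log 2$ and have mean $I$ under $x$. Use arm 1 until the log likelihood ratio reaches $A+4\log M$, and arm 2 afterwards. By Wald's identity, the expected number of uses of arm 1 under $x$ is at most $n+O(\log M)$. Under $y$, the probability of ever stopping is at most $e^{-A}M^{-4}$. So this strategy has
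$$R\le n+O(\log M).\tag{4.1}$$

With delayed responses, give every arriving patient a potential lifetime on arm 1. Under any strategy, $a_t$ is a function of the data that would be available at time $t$ had all patients received arm 1. Let $Z_t$ be the log likelihood ratio of those data. Then
$${\Pr}_x(a_t=1)+e^A{\Pr}_y(a_t=0)=E_x[a_t+(1-a_t)e^{A-Z_t}]\ge{\Pr}_x(Z_t\le A).$$

A patient followed for $w$ periods contributes $1\{X<w\}\log2-\beta\min(X,w)$ to $Z_t$. Under $x$ these contributions are independent, with means $I(1-x^w)$ and uniformly bounded variances. Thus
$$E_xZ_t=I\{t-(M-1)(1-x^t)\},\qquad \operatorname{Var}_xZ_t=O(t).$$
Put $t_1=n+M-M^{3/4}$. For large $M$ and $t\le t_1$,
$$A-E_xZ_t\ge I(n+M-t)/3 .$$
For $t\le n/2$ this follows from $2(n-t)\ge M$, and for $t>n/2$ it follows from $Mx^t\le1$. Chebyshev's inequality now gives
$$\sum_{t\le t_1}{\Pr}_x(Z_t>A)=O\Big(\sum_{t\le t_1}\frac n{(n+M-t)^2}\Big)=O(M^{3/4}).$$
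Since $\sum_{t\le t_1}(1-\alpha^t)=O(1/M)$, every delayed strategy has
$$R\ge n+M-O(M^{3/4}).\tag{4.2}$$
By (4.1) and (4.2), $V^0-V\ge(1-o(1))\pi M^2/2$. Theorem 3.1 gives $V^0-V\le B\le\pi M^2/2$. □

## 5. Discussion

When $\theta(1-\theta)$ is nondecreasing on the support of each prior and the banks start empty, delay costs nothing and a Gittins procedure is optimal throughout the trial. For general priors no index is exactly optimal, and Eick's index need not exist once a patient is alive. An index procedure nevertheless stays within the constant $B$ of the immediate response value, however long the trial is expected to last.

Some questions are not decided here. Theorem 2.3 does not locate the smallest discount factor at which the index can fail to exist. Proposition 4.1 shows that $B$ is sharp as a bound on $V^0-V$, but a smaller bound may hold for $V-W(\tau^*)$. I also make no claim that the term for the initial banks in (3.1) is best possible.
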